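# Learning Query-Learnable Classes and DNFs using SPP Teaching Assistants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vinodchandran proved that monotone DNF formulae can be learned with a teaching assistant in the class SPP. We extend this theorem to a characterization that covers every class properly learnable in polynomial time with membership and equivalence queries. If such a class is closed under restrictions, it is learnable with an SPP-assistant if and only if its equivalence problem is in SPP. Horn formulae, finite automata, sparse polynomials and multiplicity automata are therefore learnable with SPP-assistants. For finite automata, we prove that SPP cannot be replaced by UP or FewP. We also show that general DNFs are learnable with an SPP-assistant if and only if $\Sigma_2^p\subseteq\mathrm{SPP}$, and with an NP-assistant if and only if $\mathrm{PH}=\mathrm{P}^{\mathrm{NP}}$. The last statement answers a question of Vinodchandran.

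## 1 Introduction

This paper asks which concept classes can be learned exactly with the help of an SPP teaching assistant. Earlier algorithms of this kind were designed for one class at a time. We give a single construction that starts from an arbitrary proper learner in Angluin's query model [4], and we determine exactly when such a learner can be converted.

**The teaching assistant model.** The model is due to Arvind and Vinodchandran [7, 8]. A polynomial-time learner puts yes/no questions to an assistant, which is a machine with oracle access to the target concept. The difficulty of a learning problem is measured by the type of machine that the assistant has to be. A deterministic assistant can answer membership queries. An NP-assistant can also answer equivalence queries, since it can guess a counterexample.

**The class SPP.** A language is in SPP [13] if its characteristic function is the *gap* of a nondeterministic polynomial-time machine, that is, the number of accepting paths minus the number of rejecting paths. SPP contains UP, FewP and Graph Isomorphism [6], and it is low for PP and $\oplus\mathrm P$. It is not known to contain NP. An SPP-assistant thus has no evident way of answering an equivalence query: it can count the counterexamples, but it must turn every positive count into exactly 1.

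**Prior results.** Arvind and Vinodchandran learned linear spaces with an SPP-assistant, and permutation groups with an assistant in the larger class LWPP [7, 8]. An SPP-assistant for permutation groups is implicit in the FIND-GROUP algorithm of Arvind and Kurur [6]. The work closest to ours is that of Vinodchandran [21], whose main theorem gives an SPP-assistant for monotone DNF. Its proof depends on the target having few minimal positive points. These are all the natural classes for which we know of an earlier SPP-assistant.

It is also shown in [21] that an SPP-assistant for DNFs or for circuits would give $\mathrm{NP}\subseteq\mathrm{SPP}$. That paper closes by asking whether DNFs can be learned with an NP-assistant. Proper learning of DNFs has since been shown to be NP-hard, even with membership queries [1, 12], but this does not rule out an NP-assistant.

**New results.** Our main result, Theorem 1, is a necessary and sufficient condition for a properly query-learnable class to be learnable with an SPP-assistant. The condition involves only explicitly given representations, and no hidden target. For classes closed under restrictions, it says that equivalence of two given representations can be decided in SPP.

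The theorem of [21] is a special case. So are the classes listed in the abstract, and so are decision trees if the output may be an automaton (Corollary 1). The extension needs a different method from that of [21]: Theorem 2 shows unconditionally that no assistant with polynomially many witnesses suffices for finite automata.

Theorem 3 applies the main theorem to general DNFs. It strengthens the consequence $\mathrm{NP}\subseteq\mathrm{SPP}$ of [21] to $\Sigma_2^p\subseteq\mathrm{SPP}$ and proves the converse. It also shows that the closing question of [21] has a negative answer unless $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$, in which case the answer is positive. As in [21], a learner for DNFs must output a DNF.

## 2 Notation, definitions, and preliminaries

We write $[S]$ for the 0/1 truth value of a statement $S$, and $\lambda$ for the empty sequence. Strings of equal length are ordered lexicographically.

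**Complexity theory.** GapP is the class of gaps of nondeterministic polynomial-time machines. We use the following results of Fenner, Fortnow and Kurtz [13]. GapP contains FP and is closed under subtraction, under uniform sums over strings of polynomial length, and under uniform products of polynomially many factors. Moreover $\mathrm P^{\mathrm{SPP}}=\mathrm{SPP}$.

All oracle machines are clocked, so their time bounds hold for every oracle. A function of a string $u$ and an oracle $c$ is an *oracle gap function* if it equals $gap_{M^c}(u)$ for one nondeterministic polynomial-time oracle machine $M$. The closure properties of GapP are proved by combining machines, so they hold for oracle gap functions too. In addition, if $F$ is a GapP function or an oracle gap function and $\varphi\in\mathrm{FP}^{\mathrm{SPP}}$, then so is
$$F(\varphi(u))=\sum_v[\varphi(u)=v]\,F(v),$$
because the graph of $\varphi$ is in SPP. The notation $\mathrm{FP}^{\mathrm{SPP}}$ always refers to an ordinary SPP language, with no access to the target.

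**Learning theory.** A representation class $\mathcal P=\langle R,\mu,p\rangle$ assigns to each $n$ and $r\in R$ a concept $\mu_n(r)\subseteq\{0,1\}^{p(n)}$, where $p$ is a polynomial. We assume throughout that "$r\in R$" and "$x\in\mu_n(r)$" are decidable in polynomial time. When $n$ is understood, we regard $r$ as a Boolean function and write $r\equiv s$ if $\mu_n(r)=\mu_n(s)$. A target $c$ is *valid* for $(n,l)$ if $c=\mu_n(r)$ for some $r$ with $|r|\le l$.

**Definition 1 ([8, 21]).** *An* SPP-assistant *for $\mathcal P$ is given by a nondeterministic polynomial-time oracle machine $M$ such that $gap_{M^c}(0^n,0^l,y)\in\{0,1\}$ for every $y$ and every $c$ valid for $(n,l)$. This value is the answer to the query $y$. An* NP-assistant *answers instead according to whether $M^c$ has an accepting path. It is a* FewP-assistant *if the number of accepting paths is polynomially bounded on valid targets.*

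*$\mathcal P$ is* FP-learnable *with an assistant if a deterministic polynomial-time learner, given $0^n,0^l$ and querying only the assistant, outputs a representation in $R$ of each valid target.*

An assistant can also answer queries to a fixed language of its own complexity class, by ignoring $c$ on these queries.

We call $\mathcal P$ *query-learnable* if a deterministic algorithm, given $0^n,0^l$, identifies each valid target in time polynomial in $n+l$ using membership and equivalence queries, however the counterexamples are chosen. Its hypotheses must belong to $R$, but may be longer than $l$. We allow this algorithm an ordinary SPP oracle as well, which will be useful in Section 4.

**Definition 2.** *A* canonizer *for $\mathcal P$ is a function $\kappa\in\mathrm{FP}^{\mathrm{SPP}}$ such that, for $|r|\le l$, the string $\kappa(0^n,0^l,r)$ represents $\mu_n(r)$ and depends only on $n$, $l$ and $\mu_n(r)$.*

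*A* signed counterexample function *for $\mathcal P$ is a GapP function $w(0^n,r,s,x)$ that is zero whenever $r(x)=s(x)$ and satisfies $\sum_x w(0^n,r,s,x)=1$ whenever $r\not\equiv s$.*

For example, any $\mathrm{FP}^{\mathrm{SPP}}$ procedure that finds a point where $r$ and $s$ differ gives a signed counterexample function: put weight 1 on that point.

The *equivalence problem* of $\mathcal P$ is $\{(0^n,r,s): r\equiv s\}$. The class is *closed under restrictions* if, from $0^n$, $r$ and a string $y$, one can compute in polynomial time a representation of the function obtained from $r$ by substituting $y$ for the first $|y|$ variables.

## 3 Learning using SPP assistants

We first prove the characterization. We then apply it to particular classes and show that a weaker assistant would not do.

**Theorem 1.** *For a query-learnable class $\mathcal P$, the following are equivalent.*

*(a) $\mathcal P$ is FP-learnable with an SPP-assistant.*

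*(b) $\mathcal P$ has a canonizer and a signed counterexample function.*

*Both hold if some $\mathrm{FP}^{\mathrm{SPP}}$ procedure, given two representations, returns the first point at which they differ or reports that there is none. If $\mathcal P$ is closed under restrictions, both are equivalent to:*

*(c) The equivalence problem of $\mathcal P$ is in SPP.*

*Proof.* **(b) implies (a).** The idea is that a hypothesis is wrong exactly when the query algorithm goes on to a later hypothesis that is right. We weight the possible continuations so that the successful ones have total weight 1. The weight of a continuation is computed from its own last hypothesis, so it does not require knowing the target. This expresses the correctness of a hypothesis linearly in terms of the correctness of later ones, and the recursion has polynomial depth.

Let $A$ be the query algorithm, and fix $n$ and $l$. We may assume that $A$ finishes by submitting a correct hypothesis as an equivalence query. Let $q=\mathrm{poly}(n+l)$ bound its running time on valid targets. We halt $A$ if it exceeds $q$ steps or proposes a string outside $R$. For a hypothesis $h$, put $\hat h=\kappa(0^n,0^q,h)$.

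A *transcript* is a sequence of answers after which $A$ asks another query. The answers are bits for membership queries and points for equivalence queries, and they need not be truthful. A transcript has at most $q$ answers. A transcript $\sigma$ is a *state* if the pending query is an equivalence query, and then $h_\sigma$ denotes its hypothesis. We write $\sigma\sqsubseteq\tau$ if $\sigma$ is a prefix of $\tau$, and $\sigma\sqsubset\tau$ if it is a proper prefix.

A transcript is *consistent* with $c$ if each membership answer agrees with $c$ and each point returned for a hypothesis is a true counterexample to it. Prefixes of consistent transcripts are consistent.

For a transcript $\sigma$ and a state $\tau\sqsupseteq\sigma$, let $W(\sigma,\tau)$ be the product of one factor for each answer in $\tau$ after $\sigma$:

- $[\hat h_\tau(x)=b]$, for a membership query $x$ answered by $b$;
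- $w(0^n,h,\hat h_\tau,x)$, for an equivalence query $h$ answered by $x$.

In particular $W(\tau,\tau)=1$. Now let $c$ be a valid target. Below, "consistent" means consistent with $c$.

*Claim 1.* For every consistent transcript $\sigma$,
$$\sum_{\text{states }\tau\sqsupseteq\sigma}W(\sigma,\tau)\,[\tau\text{ is consistent and }h_\tau\equiv c]=1 .$$

*Proof (of claim).* The consistent transcripts extending $\sigma$ form a finite tree. Since $A$ succeeds within $q$ steps against every choice of counterexamples, the leaves are exactly the consistent states $\tau\sqsupseteq\sigma$ with $h_\tau\equiv c$. At all of them, $\hat h_\tau$ is one and the same representation $g$ of $c$.

Label each edge of the tree by the factor above, with $g$ in place of $\hat h_\tau$. A membership node has one child, and its edge has label 1. An internal equivalence node with hypothesis $h$ has one child for each $x$ with $h(x)\ne g(x)$, and these labels sum to 1 by the definition of $w$. By induction on height, the products of labels along the root-to-leaf paths sum to 1. The product along the path to $\tau$ is $W(\sigma,\tau)$. □

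For a state $\sigma$, define
$$\Delta^c(\sigma)=\sum_{t=0}^{q}(-1)^t\sum_{\sigma=\sigma_0\sqsubset\sigma_1\sqsubset\cdots\sqsubset\sigma_t}[\sigma_t\text{ is consistent with }c]\prod_{j=1}^{t}W(\sigma_{j-1},\sigma_j),\tag{1}$$
where the inner sum ranges over chains of states. This is the familiar chain expansion of the inverse of a unitriangular matrix, as in Hall's formula for the Möbius function.

*Claim 2.* $\Delta^c(\sigma)=[\sigma\text{ is consistent and }h_\sigma\equiv c]$.

*Proof (of claim).* If $\sigma$ is inconsistent, so are its extensions, and all terms of (1) vanish. Otherwise, grouping the chains by $\sigma_1$ gives
$$\Delta^c(\sigma)=1-\sum_{\text{states }\tau\sqsupset\sigma}W(\sigma,\tau)\,\Delta^c(\tau).$$
Use downward induction on the number of answers in $\sigma$. By the induction hypothesis, the last sum is the sum in Claim 1 with the term $\tau=\sigma$ removed. It therefore equals $1-[h_\sigma\equiv c]$. □

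Pad each canonical form $\hat h$ to a string $\hat h10\cdots0$ of a common polynomial length $q'$. The assistant and the learner are as follows.

MACHINE $M^c(0^n,0^l,i)$
1. If $i$ is not one of $1,\dots,q'$, produce gap 0.
2. Otherwise produce the gap $\sum_{\text{states }\tau}W(\lambda,\tau)\,\Delta^c(\tau)\,[\text{bit }i\text{ of the padded }\hat h_\tau\text{ is }1]$.

LEARNER$(0^n,0^l)$
1. Ask the queries $1,\dots,q'$.
2. Remove the padding from the string of answers and output it.

Such a machine $M$ exists for the following reasons. Recognizing transcripts and states, listing the queries asked along them, and computing $\hat h_\tau$ can all be done in $\mathrm{FP}^{\mathrm{SPP}}$. Hence $W$, set to 0 on malformed arguments, is in GapP. Once the queries are listed, consistency can be tested in polynomial time with oracle $c$. A chain consists of at most $q+1$ states, so it has a unique encoding of polynomial length. By the closure properties in Section 2, both (1) and the expression in line 2 are oracle gap functions.

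By Claim 2, only consistent states with $h_\tau\equiv c$ contribute to line 2, and they all have $\hat h_\tau=g$. By Claim 1 with $\sigma=\lambda$, their weights sum to 1. So the gap is bit $i$ of the padded $g$. Thus $M$ is an SPP-assistant, and the learner outputs $g$.

**(a) implies (b).** This direction does not use query-learnability. Let $\alpha$ be the learner and $M$ the assistant's machine. The language
$$\{(0^n,0^l,y,r): r\in R,\ |r|\le l,\ gap_{M^{\mu_n(r)}}(0^n,0^l,y)=1\}$$
is in SPP, because the target $\mu_n(r)$ is valid and can be evaluated from $r$. So the run of $\alpha$ on $\mu_n(r)$ can be computed in $\mathrm{FP}^{\mathrm{SPP}}$. Its output depends only on $n$, $l$ and $\mu_n(r)$, which gives a canonizer.

Next, given $r$ and $s$, let $l=\max(|r|,|s|)$. Let $y_1,\dots,y_t$ be the queries of $\alpha$ on the target $r$, with answers $b_1,\dots,b_t$. For an arbitrary Boolean function $f$ on the domain, put
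$$D(f)=\prod_{j:\,b_j=1}gap_{M^f}(0^n,0^l,y_j)\prod_{j:\,b_j=0}\bigl(1-gap_{M^f}(0^n,0^l,y_j)\bigr).$$
Then $D(r)=1$. If $s\not\equiv r$, some $y_j$ must get the opposite answer on the valid target $s$, so $D(s)=0$.

Let $f_{<x}$ agree with $s$ on the points before $x$ and with $r$ elsewhere. Define $f_{\le x}$ similarly. Set
$$w(0^n,r,s,x)=D(f_{<x})-D(f_{\le x}).$$
The hybrids need not be valid targets, but they can be evaluated in polynomial time, so $w\in\mathrm{GapP}$. If $r(x)=s(x)$, the two hybrids coincide and $w=0$. The sum over $x$ telescopes to $D(r)-D(s)$, which is 1 when $r\not\equiv s$.

**The remaining statements.** Suppose that first differences can be found in $\mathrm{FP}^{\mathrm{SPP}}$. This gives a signed counterexample function. To obtain a canonizer, run $A$ on the given representation and always return the first counterexample. That run depends only on $n$, $l$ and the concept. So (b) holds.

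Condition (b) implies (c), since we can compare canonical forms and $\mathrm P^{\mathrm{SPP}}=\mathrm{SPP}$. Finally, assume (c) and closure under restrictions. We can then test in SPP whether $r$ and $s$ differ at a point with a given prefix, and prefix search finds their first difference. □

**Corollary 1.** *The following classes are FP-learnable with an SPP-assistant:*

1. *monotone DNF formulae;*
2. *Horn formulae;*
3. *multilinear polynomials over $\mathrm{GF}(2)$, represented as lists of monomials;*
4. *deterministic finite automata (DFAs), and multiplicity automata over $\mathrm{GF}(2)$, on inputs of length $n$;*
5. *permutation groups, represented by generators.*

*Decision trees and disjoint DNFs are also learnable with an SPP-assistant if the output may be a multiplicity automaton.*

*Proof.* Proper polynomial-time query algorithms for items 1, 2 and 3 are given in [4], [5] and [18]. For item 4 they are given in [3] and [9]. These last two learn functions on all strings, so we apply them to the target extended by 0 outside $\{0,1\}^n$. This extension has an automaton of size $\mathrm{poly}(n+l)$. If a hypothesis is nonzero on a string of another length, the algorithm finds a short such string itself and uses it as the counterexample.

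The classes in items 1–4 are closed under restrictions, and their equivalence problems are in P. The tests are, respectively, comparison of minimal terms, unit propagation, comparison of monomials, and linear algebra on the automata. So Theorem 1 applies. A decision tree or disjoint DNF is a sum of its terms over $\mathrm{GF}(2)$, so it has a multiplicity automaton of polynomial size [9].

For item 5, encode a permutation by its list of images. The query algorithm proposes the group generated by the counterexamples so far. Each counterexample at least doubles the order of this subgroup of the target. The elements of a given group with prescribed images of $1,\dots,i$ form either the empty set or a coset of a pointwise stabilizer. Such cosets can be computed and compared in polynomial time [15], so prefix search finds the first difference of two groups. □

Item 1 is the main theorem of [21]. Item 5 gives a different proof of the result implicit in [6]. The characterization also settles classes whose equivalence problem is hard.

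**Corollary 2.** *Halfspaces over $\{0,1\}^n$, with integer weights in binary, are FP-learnable with an SPP-assistant if and only if $\mathrm{NP}\subseteq\mathrm{SPP}$. The same holds for 3-CNF formulae.*

*Proof.* Both classes are query-learnable [17, 4] and closed under restrictions. Both have coNP-complete equivalence problems. For halfspaces, $[a\cdot x\ge b]$ and $[a\cdot x\ge b+1]$ differ exactly when the subset sum instance $(a,b)$ is solvable. □

For 3-CNF, the "only if" direction is from [7, 8].

*Remark.* Condition (b) does not suffice for arbitrary classes unless $\mathrm{NP}\subseteq\mathrm{SPP}$. For a formula $\phi$ and an assignment $a$, let $(\phi,a)$ represent
$$\{(\phi,*),(\phi,a)\}\cup\{(\phi,x):x>a,\ \phi(x)=1\},$$
and let $(\phi,\infty)$ represent $\{(\phi,*)\}$. Distinct representations differ at a point $(\phi,*)$ or at the smaller of their two assignments, so (b) holds. The set $\{(\phi,*)\}\cup\{(\phi,x):\phi(x)=1\}$ always has a short representation, and membership in it is easy to test. Learning it with an SPP-assistant would decide the satisfiability of $\phi$ in $\mathrm P^{\mathrm{SPP}}$.

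Monotone DNF can be learned even with a FewP-assistant, which guesses a new minimal positive point with a given prefix. Theorem 1 has no such strengthening.

**Theorem 2.** *DFAs are not FP-learnable with a FewP-assistant, and hence not with a UP-assistant.*

*Proof.* Let $n=k^2$ with $k$ large. A *box* is a set $B=\prod_{i=1}^k\{a_i^0,a_i^1\}$ with $a_i^0,a_i^1\in\{0,1\}^k$. Boxes, singletons and the empty set have DFAs with $O(n)$ states, so all are valid for some $l=\mathrm{poly}(n)$. Suppose there is a learner with a FewP machine $M$. Let $q=\mathrm{poly}(n)$ bound the learner's time, as well as the time and the number of accepting paths of $M$ on the learner's queries.

Run the learner on the empty target, and fix one accepting path for each query answered yes. These paths read at most $q^2$ points. If $a$ is none of these points, the yes answers persist for the target $\{a\}$, so some no answer must change. Hence there are a query $y$ and a set $S\subseteq\{0,1\}^n$ of density at least $1/(2q)$ such that $M$ rejects $y$ with oracle $\emptyset$ and accepts $y$ with oracle $\{a\}$ for every $a\in S$. For each $a\in S$, fix an accepting path $\pi_a$. This path must read $a$.

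Choose the strings $a_i^b$ independently and uniformly. For $e\in\{0,1\}^k$, call the corner $a=(a_1^{e_1},\dots,a_k^{e_k})$ *good* if $a\in S$, the path $\pi_a$ reads no other point of $B$, and $a_i^0\ne a_i^1$ for all $i$. Conditioned on the value of $a$, any fixed $z\ne a$ lies in $B$ with probability at most $2^{-k}$. So each corner is good with probability at least
$$\frac{1-(q+k)2^{-k}}{2q}\ge\frac1{4q}.$$
Some box therefore has at least $2^k/(4q)>q$ good corners. Their paths all accept with oracle $B$. They are distinct, because each reads only its own corner of $B$. This contradicts the bound on accepting paths. □

## 4 Learning DNFs with SPP and NP assistants

We now show that, for both kinds of assistant, DNFs are as hard to learn as any representation class.

**Theorem 3.** *Let $\mathcal C$ be SPP or NP. The following are equivalent.*

*(i) DNFs are FP-learnable with a $\mathcal C$-assistant.*

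*(ii) Every representation class, including Boolean circuits, is FP-learnable with a $\mathcal C$-assistant.*

*(iii) $\Sigma_2^p\subseteq\mathrm P^{\mathcal C}$.*

*Condition (iii) means $\Sigma_2^p\subseteq\mathrm{SPP}$ in the first case and $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$ in the second.*

The proof needs two lemmas. The first combines the majority hypotheses of Bshouty et al. [10] with Sipser's hashing [19]; see [16] for recent related constructions. We claim no novelty for it, and prove it in the form we need.

**Lemma 1.** *Circuits are learnable in deterministic polynomial time with a $\Sigma_2^p$ oracle and equivalence queries whose hypotheses are circuits.*

*Proof.* Let $V$ be the set of pairs $(r,b)$, where $r$ is a circuit of length at most $l$ that agrees with the labelled counterexamples so far and $b$ is a dummy bit. Encode these pairs with $m=l+2$ bits. We always have $|V|\ge2$. If a hypothesis $h$ receives the counterexample $x$, then $V$ shrinks to
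$$V_{h,x}=\{(r,b)\in V:r(x)\ne h(x)\}.$$

Our hypotheses are majorities of $18n+1$ circuits of length at most $l$. Some such $h$ satisfies $|V_{h,x}|\le2|V|/3$ for all $x$. To see this, sample the circuits from $V$. At a point where more than two thirds of $V$ agree, Hoeffding's bound shows that the majority disagrees with them with probability less than $e^{-n}$. Now take a union bound over the points.

Choose $d=O(\log(n+m))$ so that $t=n+dm+1$ satisfies $(4t)^{1/d}\le9/8$. A *$j$-certificate* consists of a hypothesis $h$ and $j\times dm$ matrices $H_1,\dots,H_t$ over $\mathrm{GF}(2)$ with the following property: for all $x$ and all $u\in V_{h,x}^d$, there is an $i$ such that $H_iu\ne H_iu'$ for every other $u'\in V_{h,x}^d$. This is a coNP property, since a failure is witnessed by $x$, $u$ and $t$ colliding strings. It implies $|V_{h,x}|^d\le t2^j$ for all $x$.

If $2^j\ge2(2|V|/3)^d$, a $j$-certificate exists. Indeed, with $h$ as above and random matrices, each pair $(x,u)$ fails with probability at most $2^{-t}$, and there are at most $2^{n+dm}$ pairs. So the least $j$ that admits a certificate has $2^j\le4(2|V|/3)^d$.

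The learner finds this $j$ and a certificate by prefix search with its oracle, and submits the certificate's hypothesis $h$. For every $x$,
$$|V_{h,x}|\le(4t)^{1/d}\cdot\tfrac23|V|\le\tfrac34|V|.$$
Hence there are $O(m)$ counterexamples. □

The second lemma hides a $\Sigma_2^p$ witness in every short DNF for a function. Its ingredients have precedents. Encoding witnesses so that a short list can be recovered follows the work on DNF minimization by Umans [20]; see also [11]. The use of a product of colouring instances follows Alekhnovich et al. [1]. For Theorem 3 it is essential that all witnesses yield the *same* function. We encode a term on $n$ variables by $2n$ bits.

**Lemma 2.** *Let $K=\{x:\exists y\in\{0,1\}^m\ \forall z\ Q(x,y,z)\}$, where $Q$ is in P and $m$ and $|z|$ are polynomial in $|x|$. Call $y$ a* witness *if $\forall z\,Q(x,y,z)$. Fix an integer $a\ge1$. From $x$ one can compute in polynomial time $0^n$, $0^l$ and a circuit $f$ on $n$ variables with the following properties.*

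1. *From $x$ and any witness $y$, one can compute in polynomial time a DNF $F_y\equiv f$ of length at most $l$.*
2. *From $x$ and any DNF $G\equiv f$ with at most $(n+l)^a$ terms, one can compute in polynomial time a list that contains a witness.*

*Proof.* Put $\delta=2^{-15a}$. By adding dummy bits to $y$, assume $2^m>2/\delta$. By [2], we can construct in time $\mathrm{poly}(m,1/\delta)$ vectors $g_1,\dots,g_N\in\mathrm{GF}(2)^m$ such that
$$\Bigl|\frac1N\sum_{v=1}^N(-1)^{\langle g_v,y\rangle}\Bigr|\le\delta/2\qquad\text{for all }y\ne0 .$$
For nonempty $I\subseteq\{1,\dots,N\}$, let $Y(I)$ be the subspace of those $y$ for which $\langle g_v,y\rangle$ is constant over $v\in I$. Let $d=m+1$. Call a tuple $(v_1,\dots,v_d)$ an *edge* if $Y(\{v_1,\dots,v_d\})$ has at most $2/\delta$ elements and contains no witness. A constant tuple is not an edge.

*Claim 3.* If $|I|\ge\delta N$, then $|Y(I)|\le2/\delta$. If moreover $I^d$ contains no edge, then $Y(I)$ contains a witness.

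*Proof (of claim).* Fix $v_0\in I$. The average of $(-1)^{\langle g_v+g_{v_0},y\rangle}$ over $y\in Y(I)$ is 0 or 1 for each $v$, and is 1 for $v\in I$. Averaging over $v$ as well gives $\delta\le1/|Y(I)|+\delta/2$, which is the first statement.

For the second, choose $v_1,\dots,v_d\in I$, with repetition allowed, whose vectors have the same affine span as $\{g_v:v\in I\}$. Then $Y(\{v_1,\dots,v_d\})=Y(I)$. This tuple is not an edge, so $Y(I)$ contains a witness. □

Being an edge is an NP property: compute the subspace, check its size, and guess a refuting $z$ for each element. By the Cook–Levin theorem we can construct a 3-CNF $\psi$ in variables $\xi_{j,v}$ ($j\le d$, $v\le N$) and $\eta_1,\dots,\eta_e$ such that $(v_1,\dots,v_d)$ is an edge if and only if $\psi$ is satisfiable with $\xi_{j,v}=[v_j=v]$.

Put $L=d+e$. Let $s$ be the maximum of $2$, $N$, $L$ and the number of clauses of $\psi$. Set
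$$k=\lceil\log_2s\rceil,\qquad n=kLN\le s^3,\qquad l=s^{14}.$$

*The function.* Divide the $n$ variables into $k$ blocks, each made of $L$ registers of $N$ bits. A register *holds* $v$ if its only 1 is in position $v$. A block whose registers hold $v_1,\dots,v_L$ determines an assignment to $\psi$ by
$$\xi_{j,v}=[v_j=v],\qquad \eta_j=[v_{d+j}\ne v_1].$$
Such a block is *diagonal* if $v_1=\dots=v_L$, and *satisfying* if this assignment satisfies $\psi$. In a satisfying block $(v_1,\dots,v_d)$ is an edge, so no block is both. All other blocks are *bad*, including those in which some register holds no value. Define $f=1$ if and only if some block is bad or all blocks are diagonal.

*Property 1.* A given block is bad exactly when one of the following terms is true.

- A term saying that a register is all zero, or has 1s in two specified positions. There are at most $s^3$ such terms.
- For an index $j$ and a clause of $\psi$, a term specifying values of register 1, register $j$ and the at most three further registers on which the clause depends, such that $v_j\ne v_1$ and the clause is false. There are at most $s^7$ such terms.

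The formula $F_y$ consists of these terms for all blocks, together with one term $T_b$ for each $b\in\{0,1\}^k$. For every $i$, the term $T_b$ requires a 0 in position $v$ of every register of block $i$ whenever $\langle g_v,y\rangle\ne b_i$.

Each point whose blocks are all diagonal satisfies some $T_b$. Conversely, a point satisfying $T_b$ has no satisfying block, since the witness $y$ would belong to $Y(\{v_1,\dots,v_d\})$. So $f=1$ at that point. Hence $F_y\equiv f$. The formula has at most $k(s^3+s^7)+2s\le3s^8$ terms, and length at most $6s^{11}\le l$.

*Property 2.* The formula $G$ has at most $s^{15a}\le\delta^{-k}$ terms. It accepts the $N^k$ points whose blocks are all diagonal, so some term $T$ accepts at least $(\delta N)^k$ of them. Let $I_i$ be the set of $v$ for which the diagonal block with value $v$ satisfies the literals of $T$ in block $i$. Then $\prod_i|I_i|\ge(\delta N)^k$. So all the $I_i$ are nonempty, and $|I_i|\ge\delta N$ for some $i$. Such $T$ and $i$ can be found by inspecting $G$.

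Suppose that $I_i^d$ contains an edge $(v_1,\dots,v_d)$. Take $\eta$ that satisfies $\psi$ for this edge. The edge is not constant, so there is a $v'\in I_i\setminus\{v_1\}$. Put $v_1,\dots,v_d$ in the first $d$ registers of block $i$. In register $d+j$, put $v_1$ if $\eta_j=0$ and $v'$ otherwise. This block is satisfying. It also satisfies the literals of $T$ in block $i$, because each literal concerns one register and each register holds a member of $I_i$.

Fill every other block $i'$ diagonally with a member of $I_{i'}$. At the resulting point $T=1$ and $f=0$, a contradiction. By Claim 3, $Y(I_i)$ is the required list. □

*Proof (of Theorem 3).* Clearly (ii) implies (i).

**(iii) implies (ii).** Consider circuits first. If $\mathcal C=\mathrm{SPP}$, the oracle in Lemma 1 is in SPP, so circuits are query-learnable. They are closed under restrictions, and their equivalence problem is in $\mathrm{coNP}\subseteq\mathrm{SPP}$. So Theorem 1 applies. If $\mathcal C=\mathrm{NP}$, replace the oracle in Lemma 1 by a $\mathrm P^{\mathrm{NP}}$ computation, and answer equivalence queries by prefix search with an NP-assistant.

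In an arbitrary class, a valid target has a circuit of size $\mathrm{poly}(n+l)$. Learn a circuit $h$ for it. Then find $r\in R$ with $|r|\le l$ and $r\equiv h$ by prefix search with a $\Sigma_2^p$ oracle, which (iii) lets us simulate.

**(i) implies (iii).** Let the learner $\alpha$ run in time $(n+l)^a$, and let $M$ be its assistant's machine. Take $K\in\Sigma_2^p$ and apply Lemma 2 with this $a$.

Suppose $\mathcal C=\mathrm{NP}$. On input $x$, run $\alpha$ on the target $f$ for at most $(n+l)^a$ steps. Since $f$ is given by a circuit, the queries to $M^f$ are ordinary NP queries. Apply the procedure of property 2, with a clock, to the output. Accept if an NP oracle confirms that the resulting list contains a witness. If $x\in K$, then $f$ is valid by property 1, and we accept. If $x\notin K$, there is no witness. Thus $K\in\mathrm P^{\mathrm{NP}}$.

Suppose $\mathcal C=\mathrm{SPP}$. The same simulation fails, because $M^f$ may have arbitrary gaps when $x\notin K$. Instead we use canonical forms to single out one witness, an idea found in Fortnow and Grochow [14].

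The proof that (a) implies (b) in Theorem 1 gives a canonizer $\kappa$ for DNFs, namely the output of $\alpha$. In particular DNF equivalence is in SPP. So $\mathrm{coNP}\subseteq\mathrm{SPP}$, and witnesses can be recognized in SPP. Let $S$ be the set of pairs $(x,y)$ accepted by the following procedure.

1. Reject if $y$ is not a witness for $x$.
2. Compute $G=\kappa(0^n,0^l,F_y)$, and compute from $G$ the list of property 2.
3. Accept if and only if $y$ is the first witness on the list.

Then $S\in\mathrm P^{\mathrm{SPP}}=\mathrm{SPP}$. For a fixed $x$, all witnesses $y$ give equivalent formulae $F_y$. They therefore give the same $G$ and the same list, and that list contains a witness. Consequently
$$\sum_y[(x,y)\in S]=[x\in K].$$
The left side is a GapP function, so $K\in\mathrm{SPP}$. □

For circuits, a gap remains. Learnability with an SPP-assistant follows from $\Sigma_2^p\subseteq\mathrm{SPP}$ by Theorem 3, and implies $\mathrm{NP}\subseteq\mathrm{SPP}$ by [21]. Lemma 2 does not help here, since $f$ always has a small circuit. Is $\mathrm{NP}\subseteq\mathrm{SPP}$ already enough for circuits to be learnable with an SPP-assistant?
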